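# The Exact Cost of Demand Learning in Nondegenerate Network Pricing with a General Smooth Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $n$ products made from finite resources over $k$ periods, knowing only that the demand function belongs to a given model. The model may be parametric, semiparametric or nonparametric. Revenue need not be concave, so the optimal fluid plan may mix several price vectors. We determine the constant in front of $\sqrt k$ in the local minimax revenue loss. It is the upper limit, over nearby demand functions, of the value of a convex program. The program perturbs demand within the model so as to move the optimal prices as far as possible, while keeping the Fisher information at every price below twice the cost of posting that price. A single control attains the constant. We assume positive choice probabilities, $2n+16$ bounded derivatives, a model with tangent spaces and locally bounded curvature, and a *regular* instance: the fluid optimum is interior and nondegenerate, and a constant-rank condition holds there. For parametric models, the lower bound also holds, as a limit superior, at almost every fixed regular parameter. We compute the constant for unrestricted smooth demand, for standard parametric families, and for symmetric cross-price effects.

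*Key words:* network revenue management; demand learning; asymptotic efficiency; optimal design; self-adjusting control

## 1. Introduction

A firm that sells perishable capacity must set prices before it knows how customers respond to them. It usually knows something, such as a functional form, a symmetry of cross-price effects, or merely that demand is smooth. The rest has to be learned from sales, using the same capacity that the firm is trying to sell.

Chen, Jasin and Duenyas [6] ask how small the resulting revenue loss can be made in a network of products and resources, and they discuss the gap between parametric and nonparametric knowledge. When revenue is strongly concave in the demand rates, the worst-case loss over $k$ periods is now known to be of order $\sqrt k$ in both cases, up to logarithms. This order is the same for a two-parameter family as for an infinite-dimensional one. It therefore puts no value on knowing a demand model, and it does not say which price experiments to run. Both matters are decided by the constant in front of $\sqrt k$, which this paper determines.

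**Literature review.** The fluid benchmark for network pricing is due to Gallego and van Ryzin [10]. For known demand, Jasin [13] showed that linear feedback on past sales reduces the loss to logarithmic order. Besbes and Zeevi [2] introduced the network problem with unknown nonparametric demand. For sufficiently smooth demand, [6] obtained $O(k^{1/2+\epsilon}\log k)$ by following a spline estimate with self-adjusting prices. Miao and Wang [17] obtained $\tilde O(n^{3.25}\sqrt k)$ under much weaker smoothness. Bounds of order $\sqrt k$ for parametric networks appear in [7] and [1]. These results rely on concavity and do not identify the constant.

Lower bounds of order $\sqrt k$ go back to Broder and Rusmevichientong [5] and Keskin and Zeevi [14]. They rest on prices that are uninformative about the parameter, and [14] uses the van Trees inequality [11]. Ziemann and Sandberg [20] develop the same mechanism in linear-quadratic control.

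Exact constants are classical when regret is logarithmic (Lai and Robbins [15], Graves and Lai [12]). In the square-root regime, the closest results that we know of concern a scalar parameter without resource constraints. Wang et al. [19] show that immediate exploration, or none, minimizes an approximation of regret that presupposes efficient estimators. The preprint [21] obtains a sharp local constant, attained by explore-then-commit, when the parameter is identified through injected probes.

We borrow several ideas. Learning first and then correcting by feedback is the architecture of [6], built on [13]. Tangent spaces and one-step corrections come from semiparametric statistics [3]. Our design lemma is a relative of Elfving's theorem [9, 18] and of the duality for linear estimators in [8]. Theorem 2 follows the pattern of Le Cam's theorem on superefficiency [16].

**Contributions and organization of the paper.** All results hold under the model assumptions M1–M3 and at instances that satisfy R1–R4 of §2.

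1. One convex program, (4), determines the local minimax loss to first order for every such model (Theorem 1). Neither concavity of revenue nor invertibility of demand is assumed. The lower bound covers all adaptive controls.

2. The dual of this program is a price experiment. A control that runs it once and then adjusts its plan by feedback attains the constant at all regular instances simultaneously.

3. The formula measures the value of structural knowledge. We evaluate it for unrestricted demand, including plans that mix prices, for parametric families, and for symmetric cross-price effects (Corollaries 1–3).

The results are asymptotic. They require more smoothness than [17], and we make no claim about computation time.

Section 2 formulates the problem, §3 collects three lemmas, §4 states the control and the results, §5 proves the theorems, and §6 concludes. The appendices prove the lemmas and corollaries.

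## 2. Problem formulation

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, a prime for transposition, $(x;y)$ for a stacked vector, $Dh$ for a Jacobian, and $\|h\|_j$ for the $C^j$ norm. For a tuple $x=(x_1,\dots,x_J)$ of price vectors, $h(x):=(h(x_1);\dots;h(x_J))$ and $\operatorname{dist}(p,x):=\min_j|p-x_j|$. The letter $K$ denotes a constant that does not depend on $k$ and may change from line to line.

### 2.2. The model

There are $n$ products and $m$ resources, with consumption matrix $A\in\mathbb R_+^{m\times n}$. The season has $k$ periods, and the initial stock is $kC$ with $C>0$. In each period the seller either closes or posts a price vector $p_t$ from a compact box $\mathcal P\subset\mathbb R^n_+$ with nonempty interior.

In an open period, one unit of product $l$ is sold with probability $\lambda_l(p_t)$, and nothing is sold with probability $\lambda_0(p_t):=1-\sum_{l\ge1}\lambda_l(p_t)$. The sales vector is $D_t$. Sums over $t$ always run over open periods.

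Fix an integer $s\ge 2n+16$. Let $\mathcal D$ be the set of $\lambda\in C^s(\mathcal P;\mathbb R^n)$ with $\lambda_0,\dots,\lambda_n>0$. Neighborhoods in $\mathcal D$ refer to the $C^3$ norm. The covariance of sales is $\Sigma=\operatorname{diag}(\lambda)-\lambda\lambda'$. The Fisher information that one period at price $p$ carries about a perturbation $h$ of $\lambda$ is

$$\mathcal I(h;p):=h(p)'\Sigma(p)^{-1}h(p)=\sum_{l=0}^n\frac{h_l(p)^2}{\lambda_l(p)},\qquad h_0:=-\sum_{l\ge1}h_l .$$

The seller knows that $\lambda$ lies in a *model* $\mathcal M\subset\mathcal D$. Each $\lambda\in\mathcal M$ has a linear *tangent space* $\mathcal T_\lambda\subset C^s$.

**Model assumptions.**

**M1.** $\mathcal M$ is bounded in $C^s$.

**M2.** Let $\lambda\in\mathcal M$ and take finitely many elements of $\mathcal T_\lambda$. They are directional derivatives at $\theta=0$ of a *submodel*. This is a $C^3$ map $\theta\mapsto\lambda^\theta$ from a Euclidean neighborhood of $0$ into $C^s$, with values in $\mathcal M$, with $\lambda^0=\lambda$, and with all directional derivatives at $\theta$ lying in $\mathcal T_{\lambda^\theta}$.

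**M3.** Every point of $\mathcal M$ has a neighborhood and a constant $K$ such that, for all $\lambda,\hat\lambda\in\mathcal M$ in that neighborhood, some $h\in\mathcal T_{\hat\lambda}$ satisfies $\|\lambda-\hat\lambda-h\|_3\le K\|\lambda-\hat\lambda\|_3^2$.

By Taylor's theorem, the following classes satisfy M1–M3 once they are intersected with an open ball of $C^s$.

- *Parametric models.* The map $\theta\mapsto\lambda^\theta$ is $C^3$ from an open Euclidean set into $C^s$, has injective derivative, and is a homeomorphism onto $\mathcal M$. The tangent space is the range of the derivative.
- *Linear restrictions.* Demand lies in a known translate of an arbitrary linear space $\mathcal V\subset C^s$, and $\mathcal T_\lambda=\mathcal V$. Examples are no restriction at all, absent or symmetric cross-price effects, and known demand at an incumbent price.
- *Linear restrictions on log-odds.* The vector $(\log(\lambda_l/\lambda_0))_{l\geq 1}$ lies in $\mathcal V$, and $\mathcal T_\lambda=\{\Sigma v:v\in\mathcal V\}$. An example is the logit model with nonparametric utilities.

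### 2.3. Admissible controls

A control chooses each action from past observations, possibly at random. It must close when the remaining stock does not cover one unit of each product. All products close together, as in [17]. This convention replaces the product-by-product turn-off prices of [6].

### 2.4. The deterministic formulation and performance metric

Treat time as resource $0$, and put $r(p):=p\cdot\lambda(p)$, $a(p):=(1;A\lambda(p))$ and $b:=(1;C)$. Without concavity, the fluid problem must allow mixtures of prices:

$$r^D:=\max\Big\{\int r\,d\xi:\ \int a\,d\xi\le b,\ \ \xi\text{ a nonnegative measure on }\mathcal P\Big\}.\tag{1}$$

The *loss* of a control $\pi$ is $\rho^\pi(k;\lambda):=kr^D-\mathbb E\sum_t p_t\cdot D_t$.

A *plan* $z=(w,q)$ posts the price vector $q_j$ for a fraction $w_j$ of the season, for $j=1,\dots,J$. Its consumption rate is $H(z):=\sum_jw_ja(q_j)$. For multipliers $\mu=(\mu_0;\bar\mu)\ge0$, define the net margin and the *gap* by

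$$\phi(p):=p-A'\bar\mu,\qquad \Delta(p):=\mu\cdot a(p)-r(p)=\mu_0-\phi(p)\cdot\lambda(p).$$

Let $I:=\{i:\mu_i>0\}$. A subscript $I$ selects these coordinates.

**Regularity assumptions.** We call $\lambda\in\mathcal M$ *regular* if there are multipliers $\mu\geq 0$ and a plan $z$, with $J\ge1$ positive weights and distinct interior prices, such that:

**R1.** $\Delta\ge0$ on $\mathcal P$, its zeros are exactly $q_1,\dots,q_J$, and each $G_j:=\nabla^2\Delta(q_j)$ is positive definite.

**R2.** $H_i(z)=b_i$ for $i\in I$, and $H_i(z)<b_i$ otherwise.

**R3.** The vectors $a_I(q_1),\dots,a_I(q_J)$ are linearly independent, and $B:=DH_I(z)$ has full row rank.

**R4.** The space $\{h(x):h\in\mathcal T_{\tilde\lambda}\}$ has the same dimension for all $\tilde\lambda\in\mathcal M$ near $\lambda$ and all $x$ near $q$.

Conditions R1–R3 are the usual nondegeneracy conditions of nonlinear programming [4]. Under the concavity, invertibility, rank and interiority assumptions of [6], they hold with $J=1$ provided that binding resources have positive multipliers and the optimal net revenue is positive. Condition R4 holds, for example, if $J=1$ and the model contains an unknown intercept for every product.

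For feasible $\xi$ we have $\int r\,d\xi\le\mu\cdot b-\int\Delta\,d\xi$. Hence $r^D=\mu\cdot b$, and by R3 the plan $z$ is the unique solution of (1). The multipliers are unique because $B$ has full row rank.

Let $Y:=kb-\sum_t(1;AD_t)\ge0$ be the unused time and stock. Substituting $r=\mu\cdot a-\Delta$ gives, for every control,

$$\rho^\pi(k;\lambda)=\mathbb E[R]+\mathbb E[\mu\cdot Y],\qquad R:=\sum_t\Delta(p_t).\tag{2}$$

### 2.5. Asymptotic setting and the learning constant

The Hessian of $\sum_jw_j\Delta(q_j)$ with respect to the plan is $W:=\operatorname{diag}(0_{J\times J},w_1G_1,\dots,w_JG_J)$. By R1 and R3 it is positive definite on $\ker B$, the space of plan changes that preserve binding consumption to first order. This space has dimension $d:=J(n+1)-|I|$.

Choose a $W$-orthonormal basis $e^1,\dots,e^d$ of $\ker B$, and let $e^i_j\in\mathbb R^n$ be the block of $e^i$ that corresponds to $q_j$. Define

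$$\ell_i(h):=\sum_{j=1}^Jw_j\,\phi(q_j)'\,Dh(q_j)\,e^i_j .\tag{3}$$

Lemma 2 shows that a perturbation $h$ with $h(q)=0$ moves the optimal plan by $\sum_i\ell_i(h)e^i$ to first order. The *learning constant* is

$$\boxed{\ \Gamma(\lambda):=\sup\Big\{\sum_{i=1}^d\ell_i(h^i):\ h^1,\dots,h^d\in\mathcal T_\lambda,\quad \sum_{i=1}^d\mathcal I(h^i;p)\le2\Delta(p)\ \text{ for all }p\in\mathcal P\Big\}.\ }\tag{4}$$

It does not depend on the basis, since the tuple $(h^i)$ can be rotated along with it. Letting $p\to q_j$ shows that every feasible tuple satisfies

$$h^i(q_j)=0,\qquad \sum_i\big|\Sigma(q_j)^{-1/2}Dh^i(q_j)\,y\big|^2\le y'G_jy\quad\text{for all }y\in\mathbb R^n.\tag{5}$$

In particular, $\Gamma$ is finite. We let $k\to\infty$ with $\mathcal M$, $A$ and $C$ fixed, and we write

$$\mathcal M_\epsilon(\lambda^*):=\{\lambda\in\mathcal M:\|\lambda-\lambda^*\|_3<\epsilon\},\qquad\bar\Gamma(\lambda^*):=\lim_{\epsilon\downarrow0}\ \sup_{\mathcal M_\epsilon(\lambda^*)}\Gamma .$$

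By Lemma 2, $\bar\Gamma$ is well defined at regular points.

## 3. Supporting technical results

### 3.1. Pilot estimation

Because $s\ge2n+16$, we can fix $\alpha_0$ with $\frac1{5(s-3)}<\alpha_0<\frac1{2(2s+n)}$. Divide each side of $\mathcal P$ into $N_0:=\lceil k^{\alpha_0}\rceil$ equal parts, and post every grid point for $\lceil N_0^{2s}\log^2k\rceil$ periods. Let $\hat\lambda$ be any member of $\mathcal M$ whose components are within $N_0^{-s}$ of the sample means at all grid points.

**Lemma 1.** *The pilot lasts $o(\sqrt k)$ periods. Uniformly over $\lambda\in\mathcal M$, with probability $1-o(1/k)$, the estimate $\hat\lambda$ exists and $\|\lambda-\hat\lambda\|_3\le k^{-1/5}$.*

*Proof.* See Appendix A. □

### 3.2. Stability analysis

Hats and stars mark objects computed from $\hat\lambda$ and $\lambda^*$. Let $B^+:=B'(BB')^{-1}$.

**Lemma 2.** *Let $\lambda^*$ be regular. All members of $\mathcal M$ in some neighborhood of $\lambda^*$ are regular, with the same $J$ and $I$. For any two of them, $\lambda$ and $\hat\lambda$, with $f:=\lambda-\hat\lambda$:*

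*(a) The objects $z,\mu,B,W$ differ from $\hat z,\hat\mu,\hat B,\hat W$ by at most $K\|f\|_3$. The quantities $|e^i|$, $|B^+|$ and $\Gamma(\lambda)$ are at most $K$. Also $K^{-1}\operatorname{dist}(p,q)^2\le\Delta(p)\le K\operatorname{dist}(p,q)^2$.*

*(b) The plan is a $C^2$ function of the demand function. There is a matrix $\hat X$, determined by $\hat\lambda$ and of norm at most $K$, such that*

$$z=\hat z+\sum_i\hat\ell_i(f)\,\hat e^i+\hat Xf(\hat q)+O(\|f\|_3^2).$$

*(c) $|\Delta(p)-\hat\Delta(p)|\le K\|f\|_3\big(\hat\Delta(p)^{1/2}+\|f\|_3\big)$ for all $p$.*

*Proof.* See Appendix B. □

### 3.3. An optimal price experiment

The demand levels $f(\hat q)$ are cheap to measure, because the prices $\hat q_j$ are nearly optimal. The expensive quantities are the $\hat\ell_i(f)$. The next lemma turns (4) into an experiment that measures them.

For $\lambda$ satisfying R1–R3, put $\gamma:=\Gamma(\lambda)+k^{-1/100}$ and $\Omega(p):=2\Delta(p)+k^{-1/5}$. A *design for $\lambda$* consists of a finite measure $\nu$ on $\mathcal P$ and measurable weights $\omega_1,\dots,\omega_d:\mathcal P\to\mathbb R^n$ such that

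$$\int\Omega\,d\nu=\gamma,\qquad \sum_i\omega_i(p)'\Sigma(p)\omega_i(p)\le\Omega(p)\quad\text{for all }p,\tag{6}$$

$$\Big|\ell_i(h)-\int\omega_i\cdot h\,d\nu\Big|\le k^{-1/15}\|h\|_3\quad\text{for all }h\in\mathcal T_\lambda\text{ and all }i.\tag{7}$$

By (6), the total mass $\bar\nu:=\nu(\mathcal P)$ is positive and at most $\gamma k^{1/5}$.

**Lemma 3.** *Let $\lambda^*$ be regular. There is a neighborhood of $\lambda^*$ such that, for all large $k$, every member of $\mathcal M$ in it has a design.*

*Proof.* See Appendix C. □

## 4. Main result

The following control uses only $\mathcal M$ with its tangent spaces, $s$, $A$, $C$ and $k$. It closes for the rest of the season if time or stock runs out, or if an instruction cannot be carried out. The pilot data take finitely many values, so its choices raise no measurability issue.

---

**Efficient Self-adjusting Control (ESC)**

**Stage 1 (Pilot).** Compute $\hat\lambda$ as in §3.1. Compute $\hat z$, $I$, $\hat B$, $\hat e^i$, $\hat X$, and a design $(\nu,\omega)$ for $\hat\lambda$.

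**Stage 2 (Designed experiment).**

a. For $N:=\lceil\bar\nu\sqrt k\rceil$ periods, post independent draws from $\nu/\bar\nu$. From these periods compute
$$\tilde u_i:=\frac{\bar\nu}N\sum_t\omega_i(p_t)\cdot\big(D_t-\hat\lambda(p_t)\big).$$
Let $\hat u$ be the projection of $\tilde u$ onto the ball of radius $k^{-1/6}$ about $0$.

b. Post each $\hat q_j$ for $\lceil k^{7/10}\rceil$ periods. Let $\tilde y$ be the stacked sample means minus $\hat\lambda(\hat q)$.

c. Set $\bar z:=\hat z+\sum_i\hat u_i\hat e^i+\hat X\tilde y$.

**Stage 3 (Exploitation).** Let $kb^\circ$ be the vector of remaining time and stock, less a reserve of $k^{12/25}$ in every coordinate. Put $L:=k/\lceil k^{1/4}\rceil$ and $Z_1:=0$. For $\tau=1,\dots,\lceil k^{1/4}\rceil$:

a. Set $z_\tau=(w_\tau,q_\tau):=\bar z-\hat B^+Z_\tau/L$.

b. Post each $q_{\tau,j}$ for $\lfloor Lw_{\tau,j}\rfloor$ periods.

c. Set $Z_{\tau+1}:=Z_\tau+(\text{consumption in block }\tau)_I-Lb^\circ_I$.

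Then close.

---

**Theorem 1.** *Let $\mathcal M$ satisfy M1–M3. At every regular $\lambda^*\in\mathcal M$,*

$$\lim_{\epsilon\downarrow0}\ \liminf_{k\to\infty}\ \inf_\pi\sup_{\lambda\in\mathcal M_\epsilon(\lambda^*)}\frac{\rho^\pi(k;\lambda)}{\sqrt k}\;=\;\lim_{\epsilon\downarrow0}\ \limsup_{k\to\infty}\sup_{\lambda\in\mathcal M_\epsilon(\lambda^*)}\frac{\rho^{\rm ESC}(k;\lambda)}{\sqrt k}\;=\;\bar\Gamma(\lambda^*).$$

The controls on the left may depend on $\lambda^*$ and $\epsilon$, whereas ESC does not.

In revenue management the demand function is usually held fixed as $k$ grows, a distinction emphasized in [6]. For parametric models, the same constant governs that formulation.

**Theorem 2.** *Let $\mathcal M$ be a parametric model as in §2.2. Then $\bar\Gamma=\Gamma$ at regular points, so $\limsup_k\rho^{\rm ESC}(k;\lambda^\theta)/\sqrt k\le\Gamma(\lambda^\theta)$ for every regular $\theta$. Conversely, for any sequence of controls $\pi_k$,*

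$$\limsup_{k\to\infty}\rho^{\pi_k}(k;\lambda^\theta)/\sqrt k\ \ge\ \Gamma(\lambda^\theta)\qquad\text{for Lebesgue-almost every regular }\theta .$$

We next evaluate the constant. The corollaries are proved in Appendix D. Let $\sigma_j^2:=\phi(q_j)'\Sigma(q_j)\phi(q_j)$ be the variance of one period's net revenue at $q_j$.

**Corollary 1 (Unrestricted demand).** *Let $\mathcal M$ be the intersection of $\mathcal D$ with an open ball of $C^s$, and let $\lambda\in\mathcal M$ satisfy R1–R3. Put $E_j:=\sqrt{w_j}\,G_j^{1/2}[e^1_j,\dots,e^d_j]$, and let $\|E_j\|_*$ be the sum of its singular values. Then R4 holds and*

$$\bar\Gamma(\lambda)=\Gamma(\lambda)=\sum_{j=1}^J\sigma_j\sqrt{w_j}\,\|E_j\|_* .$$

*This equals $d\sigma_1\sqrt{w_1}$ when $J=1$, and $n\sum_j\sigma_j\sqrt{w_j}$ when $J=|I|$.*

If one price vector is optimal, each binding resource removes a direction that would otherwise have to be learned. Mixing prices can undo this benefit. For example, take $n=m=A=1$, $\mathcal P=[2,5]$, $C=5/24$, and the decreasing demand function

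$$\lambda(p)=\frac{1/2-(p-3)^2(p-4)^2/100}{p-1}.$$

Here $\mu=(1/2;1)$, and the optimal plan divides the season equally between the prices $3$ and $4$. The constant is $(\sqrt3+\sqrt5)/\sqrt8$. Had a single market-clearing price been the regular optimum, we would have $d=0$ and $\Gamma=0$.

**Corollary 2 (One hidden direction).** *Let $\mathcal M$ be parametric and $\lambda$ regular. Suppose that the tangents vanishing at $q$ are the multiples of a single $h\neq0$. Then*

$$\Gamma(\lambda)^2=\Big(\sum_i\ell_i(h)^2\Big)\ \inf_{p:\,h(p)\ne0}\frac{2\Delta(p)}{\mathcal I(h;p)} .$$

With $J=1$, this covers logit networks with unknown intercepts and an unknown common price sensitivity, where $h(p)=\Sigma(p)(p-q)$.

It also covers a single product with slack capacity, a unique optimal price $q$, and demand $\Psi(\theta_1-\theta_2p)$ for a known smooth link with positive derivative. Writing dots for price derivatives, we have $h(p)=(p-q)\dot\lambda(p)$ and $q\dot\lambda(q)=-\lambda(q)$. Hence

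$$\Gamma=\frac{\lambda(q)}{\sqrt{|\ddot r(q)|}}\ \inf_{p\ne q}\frac{\sqrt{2\,(r(q)-r(p))\,\lambda(p)(1-\lambda(p))}}{|(p-q)\dot\lambda(p)|}.$$

Replacing the infimum by the limit $p\to q$ gives the nonparametric constant $\sigma_1$. So the functional form lowers the constant here only by making distant experiments useful. For linear demand, $\Gamma=q\min_p\sqrt{\lambda(p)(1-\lambda(p))}$. The minimum lies at an end of the price range, and $\Gamma<\sigma_1$.

**Corollary 3 (Symmetric cross-price effects).** *Restrict the model of Corollary 1 to demand functions with symmetric Jacobians, and let $\lambda$ in this model satisfy R1–R3. Then R4 holds and*

$$\bar\Gamma(\lambda)=\Gamma(\lambda)=\sum_jw_j\max\Big\{\sum_i\phi(q_j)'\Theta_ie^i_j:\ \Theta_i=\Theta_i',\ \ \sum_i\Theta_i\Sigma(q_j)^{-1}\Theta_i\preceq G_j\Big\},$$

*where $\preceq$ is the positive semidefinite order.*

**Remark 1 (When the constant is positive).** Any tangent $h$ with $h(q)=0$ satisfies $\mathcal I(h;p)\le K\Delta(p)$. Hence $\Gamma>0$ exactly when some such tangent has $\ell_i(h)\neq0$ for some $i$. This is the network form of the uninformative price in [5].

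**Remark 2 (The benchmark).** Apply Theorem 1 to $\mathcal M=\{\lambda\}$ with $\mathcal T_\lambda=\{0\}$. It shows that, under R1–R3, a seller who knows demand loses $o(\sqrt k)$. Thus the constant measures the cost of ignorance and includes no slack from the fluid benchmark.

## 5. Proofs of Theorems 1 and 2

### 5.1. Key ideas and outline

By (2), the main task is to estimate the sum $R$ of gaps. It splits into the dispersion of the posted prices about their own averages and the error of those averages.

In Part 1, the experiment of ESC costs $\frac12\gamma\sqrt k$, and the remaining estimation error costs the same amount. Feedback makes the leftover term in (2) negligible.

In Part 2, we perturb the demand function in a direction chosen *after the season*, so that demand at the average prices does not change. The information about this direction is then bounded by the dispersion alone. An integration by parts under the posterior gives the matching trade-off. Part 3 combines the two bounds.

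### 5.2. Part 1: The upper bound

Fix a regular $\lambda^*$. Take $\epsilon$ so small that Lemmas 2 and 3 and M3 apply on $\mathcal M_{2\epsilon}(\lambda^*)$, and that the strict inequalities in the definition of regularity hold there with a uniform margin. All estimates below are uniform over $\lambda\in\mathcal M_\epsilon(\lambda^*)$.

We first analyze the run in which time and stock never force a closure. Condition on a pilot outcome with $\|f\|_3\le k^{-1/5}$, where $f=\lambda-\hat\lambda$. For large $k$ we have $\hat\lambda\in\mathcal M_{2\epsilon}(\lambda^*)$, so a design exists. Here $\gamma$ and $\Omega$ are those of $\hat\lambda$. Stages 1 and 2 last $O(k^{7/10})$ periods, so $b^\circ=b+O(k^{-3/10})$.

*Step 1: the cost of experimenting.* By Lemma 2(c),

$$\Delta\le\hat\Delta+Kk^{-1/5}(\hat\Delta^{1/2}+k^{-1/5})\le(\tfrac12+Kk^{-1/10})\,\Omega .$$

By (6), the expected sum of gaps in Stage 2(a) is therefore

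$$\frac N{\bar\nu}\int\Delta\,d\nu\le\tfrac12\gamma\sqrt k+o(\sqrt k).\tag{8}$$

Stage 1 contributes $o(\sqrt k)$. Stage 2(b) contributes $O(k^{7/10}k^{-2/5})=o(\sqrt k)$.

*Step 2: the estimation error.* Put $u_i:=\hat\ell_i(f)$. The mean of $\tilde u_i$ is $\int\omega_i\cdot f\,d\nu$. By M3, $f=h+f_1$ with $h\in\mathcal T_{\hat\lambda}$, $\|h\|_3\le Kk^{-1/5}$ and $\|f_1\|_3\le Kk^{-2/5}$. By (6) and Cauchy–Schwarz, $\int|\omega_i|\,d\nu\le K\sqrt{\gamma\bar\nu}\le Kk^{1/10}$. Applying (7) to $h$ gives

$$|\mathbb E\tilde u_i-u_i|\le Kk^{-4/15}+Kk^{-3/10}=o(k^{-1/4}).$$

The second moment matrix of $D_t-\hat\lambda(p_t)$ given $p_t$ is $\Sigma+ff'\preceq(1+o(1))\hat\Sigma$. So by (6) the variances of the $\tilde u_i$ sum to at most $(1+o(1))\gamma\bar\nu/N$. Since $|u|\le Kk^{-1/5}\le k^{-1/6}$, the projection does not increase the error. Hence

$$\mathbb E|\hat u-u|^2\le(\gamma+o(1))\,k^{-1/2}.\tag{9}$$

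By Hoeffding's inequality, $|\tilde y-f(\hat q)|\le k^{-3/10}$ with probability $1-o(1/k)$. On this event, Lemma 2(b) gives

$$\bar z-z=\sum_i(\hat u_i-u_i)\hat e^i+O(k^{-3/10}),\qquad|\bar z-z|\le Kk^{-1/6}.\tag{10}$$

*Step 3: the feedback.* Let $|y|\le k^{-1/6}$ and $z^y:=\bar z-\hat B^+y$. For large $k$, this plan has positive weights and interior prices. Expand $H_I$ about $z$, using $|B-\hat B|\le Kk^{-1/5}$, $\hat B\hat e^i=0$ and (10):

$$H_I(z^y)=b_I+\hat B(z^y-z)+O(k^{-1/3})=b_I-y+O(k^{-3/10}).\tag{11}$$

Suppose that $|Z_\tau|\le Lk^{-1/6}$. Then block $\tau$ has $O(k^{3/4})$ periods. By Hoeffding's inequality, its consumption is $LH(z_\tau)+O(k^{2/5})$ except with probability $o(k^{-2})$. In that case, (11) with $y=Z_\tau/L$ gives

$$|Z_{\tau+1}|\le KLk^{-3/10}\le Kk^{9/20},$$

where $K$ does not depend on $\tau$. In particular $|Z_{\tau+1}|\le Lk^{-1/6}$ for large $k$. By induction, the displayed bound holds in all blocks with probability $1-o(1/k)$.

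On this event, each resource in $I$ has a final leftover of $k^{12/25}+O(k^{9/20})$. Every other resource has a leftover of order $k$, by R2. Consumption is nondecreasing in time, so the real control is never forced to close early. It coincides with the run just analyzed, and $\mu\cdot Y=o(\sqrt k)$.

*Step 4: the cost of exploiting.* On the same event, $|z_\tau-\bar z|\le Kk^{-3/10}$. By Taylor's theorem and (10), the sum of gaps in Stage 3 is at most

$$\sum_\tau L\sum_jw_{\tau,j}\Delta(q_{\tau,j})\le(1+o(1))\sum_\tau\frac L2(z_\tau-z)'\hat W(z_\tau-z)\le(1+o(1))\frac k2\big(|\hat u-u|+Kk^{-3/10}\big)^2 .$$

By (9), the last expression has mean at most $\frac12\gamma\sqrt k+o(\sqrt k)$.

The exceptional events have total probability $o(1/k)$, and the real control always has $R+\mu\cdot Y\le Kk$. Adding (8) and using (2), we obtain

$$\limsup_{k\to\infty}\ \sup_{\lambda\in\mathcal M_\epsilon(\lambda^*)}\frac{\rho^{\rm ESC}(k;\lambda)}{\sqrt k}\le\sup_{\mathcal M_{2\epsilon}(\lambda^*)}\Gamma .\tag{12}$$

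### 5.3. Part 2: The lower bound

Let $\mathsf f_\delta$ be the probability density proportional to $(1-|\theta|^2/\delta^2)_+^4$.

**Proposition 1.** *Let $\lambda^*$ be regular and $0<\kappa<\Gamma(\lambda^*)$. There are a submodel with $\lambda^0=\lambda^*$ and a number $\eta>0$ with the following property. For every small $\delta$, all $k\ge k(\delta)$ and every control $\pi$, the set $\{\theta:\rho^\pi(k;\lambda^\theta)>\kappa\sqrt k\}$ has $\mathsf f_\delta$-probability at least $\eta$. If $\mathcal M$ is parametric, the submodel can be $\mathcal M$ itself, recentered at $\lambda^*$.*

*Proof.* The objects $e^i$, $\ell_i$ and $G_j$ refer to $\lambda^*$, and $|y|_j^2:=y'G_jy$. The plan and the gap of $\lambda^\theta$ are $(w(\theta),q(\theta))$ and $\Delta^\theta$.

*Step 1: perturbations that vanish at prescribed prices.* Choose a tuple $(h^i)$ feasible in (4) with $\gamma_0:=\sum_i\ell_i(h^i)>\kappa$. Choose tangents $g^l$ whose values $g^l(q^*)$ form a basis of $\{h(q^*):h\in\mathcal T_{\lambda^*}\}$. By M2, there are a submodel and vectors $\alpha_i,\beta_l$ along which its derivatives at $0$ are $h^i$ and $g^l$.

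For $(\theta,x)$ near $(0,q^*)$, the vectors $\partial_{\beta_l}\lambda^\theta(x)$ remain independent. By R4 they span $\{h(x):h\in\mathcal T_{\lambda^\theta}\}$. So there are unique coefficients $c_{il}(\theta,x)$ such that

$$v_i(\theta,x):=\alpha_i-\sum_lc_{il}(\theta,x)\beta_l\qquad\text{satisfies}\qquad\partial_{v_i}\lambda^\theta(x)=0 .\tag{13}$$

The coefficients are $C^2$ by the least-squares formula, and they vanish at $(0,q^*)$ by (5). Thus $\partial_{v_i}\lambda^\theta\to h^i$ in $C^3$ as $(\theta,x)\to(0,q^*)$.

Fix $\varepsilon\in(0,1)$ and disjoint balls $U_j\subset\mathcal P$ centered at the $q^*_j$. Define

$$\Lambda(p;x):=\tfrac12|p-x_j|_j^2\ \ \text{ for }p\in U_j,\qquad\Lambda(p;x):=\Delta^*(p)\ \ \text{ otherwise},$$

and put $\psi_i(\theta):=\sum_jw_j^*(e^i_j)'G_j\,q_j(\theta)$. Let $V_j$ be a closed ball of radius $O(\delta)$ about $q_j^*$ that contains $q_j(\theta)$ whenever $|\theta|\le\delta$, and let $V:=\prod_jV_j$.

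Take the $U_j$ small, and then $\delta$ small. Then for all $|\theta|\le\delta$, $x\in V$ and $p\in\mathcal P$,

$$\Lambda(p;q(\theta))\le(1+\varepsilon)\Delta^\theta(p),\tag{14}$$

$$\sum_i\mathcal I^\theta(\partial_{v_i}\lambda^\theta;p)\le2(1+\varepsilon)\Lambda(p;x),\tag{15}$$

$$|\partial_{v_i}\psi_i(\theta)-\ell_i(h^i)|\le\varepsilon/d,\qquad w_j(\theta)\ge w_j^*/(1+\varepsilon/2).\tag{16}$$

Outside the balls, (14) and (15) follow from uniform convergence, because $\Delta^*$ is bounded away from zero there. Inside $U_j$, (14) is Taylor's theorem at $q_j(\theta)$. For (15) inside $U_j$, note that by (13) the vector $\partial_{v_i}\lambda^\theta(p)$ equals an average Jacobian applied to $p-x_j$. This Jacobian is as close as we wish to $Dh^i(q_j^*)$, so (5) applies. Finally, Lemma 2(b) and $h^i(q^*)=0$ give $\partial_{\alpha_i}\psi_i(0)=\ell_i(h^i)$, and (16) follows by continuity.

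From now on, $K$ and the $o(1)$ terms may depend on $\varepsilon$ and $\delta$, but not on the control. Draw $\theta$ from $\mathsf f_\delta$ and run the control. Call $\theta$ *good* if $\rho^\pi(k;\lambda^\theta)\le\kappa\sqrt k$. Suppose, for a contradiction, that $\theta$ is good with probability greater than $1-\eta$.

*Step 2: splitting the loss.* Let $N_j$ be the number of posted prices in $U_j$, and let $\bar p_j$ be their average (or $q_j^*$ if $N_j=0$). Let $\hat x_j$ be the projection of $\bar p_j$ onto $V_j$ in the norm $|\cdot|_j$. Put $Q(x):=\sum_t\Lambda(p_t;x)$ and $\hat Q:=Q(\hat x)$. These quantities are functions of the data alone.

For $y\in V_j$, the projection property gives

$$\sum_{t:\,p_t\in U_j}|p_t-y|_j^2\ \ge\sum_{t:\,p_t\in U_j}|p_t-\hat x_j|_j^2+N_j|\hat x_j-y|_j^2 .$$

Taking $y=q_j(\theta)$ and using (14), we get $\hat Q+\frac12\sum_jN_j|\hat x_j-q_j(\theta)|_j^2\le(1+\varepsilon)R$. Define

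$$u_i:=k^{1/4}\sum_jw_j^*(e_j^i)'G_j\big(\hat x_j-q_j(\theta)\big),\qquad\mathcal A:=\{N_j\ge kw_j^*/(1+\varepsilon)\text{ for all }j\}.$$

Bessel's inequality gives $|u|^2\le\sqrt k\sum_jw_j^*|\hat x_j-q_j(\theta)|_j^2$. Hence

$$\hat Q/\sqrt k+\tfrac12|u|^2\le(1+\varepsilon)^2R/\sqrt k\qquad\text{on }\mathcal A.\tag{17}$$

For good $\theta$, the event $\mathcal A$ has probability $1-o(1)$, uniformly in $\theta$. Indeed, (2) gives $\mathbb E_\theta R\le\kappa\sqrt k$ and $\mathbb E_\theta|Y_I|\le K\sqrt k$. Realized consumption differs from $\sum_ta(p_t)$ by a martingale with bounded increments, so $\mathbb E_\theta|kb_I-\sum_ta_I(p_t)|\le K\sqrt k$. Moreover, by (14),

$$\Big|\sum_ta_I(p_t)-\sum_jN_ja_I(q_j(\theta))\Big|\le K\sum_t\Delta^\theta(p_t)^{1/2}\le K\sqrt{kR}.$$

Since $b_I=\sum_jw_j(\theta)a_I(q_j(\theta))$, R3 yields $\mathbb E_\theta|N_j/k-w_j(\theta)|\le Kk^{-1/4}$. The claim follows from (16) and Markov's inequality.

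*Step 3: the observed information.* Let $o_t\in\{0,\dots,n\}$ be the outcome in period $t$. For fixed $x\in V$, regard $\partial_{v_i}$ as differentiation in $\theta$ along the vector field $v_i(\cdot,x)$, and put

$$\zeta_t(x):=-\sum_i\partial_{v_i}\partial_{v_i}\log\lambda^\theta_{o_t}(p_t)=\sum_i\bigg[\Big(\frac{\partial_{v_i}\lambda^\theta_{o_t}}{\lambda^\theta_{o_t}}\Big)^2-\frac{\partial_{v_i}\partial_{v_i}\lambda^\theta_{o_t}}{\lambda^\theta_{o_t}}\bigg](p_t).$$

The outcome probabilities sum to one, so the second term has conditional mean zero given $\theta$, the past and $p_t$. By (15), the conditional mean of $\zeta_t(x)$ is at most $2(1+\varepsilon)\Lambda(p_t;x)$.

Identity (13) holds for every $\theta$, so $\partial_{v_i}\partial_{v_i}\lambda^\theta$ also vanishes at the $x_j$. Both derivatives are Lipschitz in $p$. Therefore $\zeta_t(x)^2\le K\operatorname{dist}(p_t,x)^2\le K\Lambda(p_t;x)$.

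Let $\Xi(x):=\sum_t\zeta_t(x)-(2+3\varepsilon)Q(x)$. Applying Hoeffding's lemma period by period gives $\mathbb E_\theta\exp(c\,\Xi(x))\le1$ for a small $c>0$ that does not depend on $k$, $\theta$ or $x$. The function $\Xi$ is $Kk$-Lipschitz on $V$, and $V$ has a $1/k$-net with at most $Kk^{nJ}$ points. A union bound gives

$$\mathbb E\sup_{x\in V}\Xi(x)_+\le K\log k .\tag{18}$$

*Step 4: integration by parts.* Given the data, $\theta$ has density $\mathsf f\propto\mathsf f_\delta(\theta)\prod_t\lambda^\theta_{o_t}(p_t)$, because the decision rules do not involve $\theta$. Given the data, $v_i=v_i(\cdot,\hat x)$ is also a fixed vector field. Put

$$S_i:=\frac{\operatorname{div}(\mathsf fv_i)}{\mathsf f}=\operatorname{div}v_i+\partial_{v_i}\log\mathsf f_\delta+\sum_t\partial_{v_i}\log\lambda^\theta_{o_t}(p_t).$$

For a Lipschitz function $F$ of $\theta$, and also for $F=S_i$, integration by parts gives

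$$\mathbb E[FS_i\mid\text{data}]=-\mathbb E[\partial_{v_i}F\mid\text{data}].\tag{19}$$

All terms are integrable and there is no boundary term, because $\mathsf f_\delta$ vanishes to fourth order at the boundary.

Fix $M\ge2$ and let $\mathcal G:=\mathcal A\cap\{\hat Q\le M\sqrt k\}$, an event determined by the data. First take $F=S_i$. The derivatives of the first two terms of $S_i$ are bounded by $K(1+|\nabla\log\mathsf f_\delta|+|\nabla^2\log\mathsf f_\delta|)$, which has finite prior mean. The remaining terms, summed over $i$, contribute $\sum_t\zeta_t(\hat x)$. By (18),

$$\mathbb E\Big[1_{\mathcal G}\sum_iS_i^2\Big]\le(2+3\varepsilon)\,\mathbb E[1_{\mathcal G}\hat Q]+K\log k .\tag{20}$$

Next take $F=\bar u_i$, the truncation of $u_i$ to $[-M,M]$. Its derivative along $v_i$ is $-k^{1/4}1_{\{|u_i|<M\}}\partial_{v_i}\psi_i$ almost everywhere. By (19), the inequality $\bar u_ik^{-1/4}S_i\le\frac12\bar u_i^2+\frac12k^{-1/2}S_i^2$, and (20),

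$$\sum_i\mathbb E\big[1_{\mathcal G}1_{\{|u_i|<M\}}\partial_{v_i}\psi_i\big]\le\mathbb E\Big[1_{\mathcal G}\Big(\tfrac12|\bar u|^2+(1+2\varepsilon)\frac{\hat Q}{\sqrt k}\Big)\Big]+o(1).\tag{21}$$

On the right of (21), good parameters contribute at most $(1+2\varepsilon)^3\kappa$, by (17). The other parameters contribute at most $\eta(dM^2+3M)$.

For the left side, suppose that $\mathcal A$ holds but $\hat Q>M\sqrt k$ or $|u|\ge M$. Then (17) forces $R\ge M\sqrt k/4$. So by Markov's inequality, $\mathcal G\cap\{|u|<M\}$ fails with probability at most $\eta+4\kappa/M+o(1)$. With $K_0:=\sum_i|\ell_i(h^i)|$, (16) and (21) now give

$$\gamma_0-\varepsilon-K_0(\eta+4\kappa/M)\le(1+2\varepsilon)^3\kappa+\eta(dM^2+3M)+o(1).$$

Since $\gamma_0>\kappa$, we can choose $\varepsilon$ small, then $M$ large, then $\eta$ small, so that this fails for large $k$. None of these choices depends on $\delta$. □

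### 5.4. Part 3: Completion of the proofs

*Proof of Theorem 1.* For small $\epsilon$, every $\lambda\in\mathcal M_\epsilon(\lambda^*)$ is regular. Apply Proposition 1 at such a $\lambda$, with $\delta$ so small that the support of the prior stays inside $\mathcal M_\epsilon(\lambda^*)$. If $\Gamma(\lambda)=0$, use $\rho^\pi\ge0$ instead. This gives

$$\liminf_{k\to\infty}\ \inf_\pi\sup_{\lambda\in\mathcal M_\epsilon(\lambda^*)}\frac{\rho^\pi(k;\lambda)}{\sqrt k}\ge\sup_{\mathcal M_\epsilon(\lambda^*)}\Gamma .$$

Combine this with (12) and let $\epsilon\downarrow0$. □

*Proof of Theorem 2.* Take parameters converging to a regular $\theta$, and at each of them a nearly optimal tuple in (4). The constraint bounds these tuples in the sup norm. The derivative of the parametrization is injective, so their coefficient vectors are bounded. Along a subsequence, the coefficient vectors and the bases $(e^i)$ converge. The limit is feasible at $\theta$, and the objective values converge. Thus $\Gamma$ is upper semicontinuous, which means that $\bar\Gamma=\Gamma$.

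For rational $\kappa>0$ and integer $k_0$, let $E_{\kappa,k_0}$ be the set of regular $\theta$ with $\rho^{\pi_k}(k;\lambda^\theta)\le\kappa\sqrt k$ for all $k\ge k_0$. Suppose that $\Gamma(\lambda^\theta)>\kappa$. By Proposition 1, the complement of $E_{\kappa,k_0}$ occupies a fixed positive fraction of every small ball about $\theta$. By the Lebesgue density theorem, $E_{\kappa,k_0}\cap\{\Gamma>\kappa\}$ is a null set. The exceptional parameters of the theorem lie in the countable union of these sets. □

## 6. Closing remarks

At regular instances, the first-order cost of not knowing demand is determined by the convex program (4). The program depends on the demand model only through its tangent space. Its feasible points generate the lower bound, and its dual supplies the experiment that attains it. The architecture of [6], in which learning ends early and feedback handles the rest of the season, is therefore efficient to the leading constant once the experiment is chosen correctly.

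We have not determined the constant when the fluid optimum is degenerate or lies on the boundary, or when R4 fails. The smoothness requirement comes from the pilot, and we have not tried to minimize it.

## Appendix A: Proof of Lemma 1

The pilot lasts $O(N_0^{2s+n}\log^2k)=o(\sqrt k)$ periods. By Hoeffding's inequality, the true $\lambda$ is an admissible choice of $\hat\lambda$ except with probability at most $2n(N_0+1)^ne^{-2\log^2k}=o(1/k)$. When it is admissible, $f=\lambda-\hat\lambda$ is $O(N_0^{-s})$ on the grid, and $\|f\|_s\le K$ by M1.

Every point of $\mathcal P$ lies in a box spanned by $s^n$ adjacent grid points. Let $P$ be the Taylor polynomial of $f$ of degree $s-1$ at a corner of this box. On the box, the derivatives of $f-P$ of order $j\le3$ are $O(N_0^{j-s})$. In particular, $P=O(N_0^{-s})$ at the $s^n$ grid points.

These values determine $P$. Rescaling the box to unit size and using the equivalence of norms on polynomials, we find that the derivatives of $P$ of order $j$ are $O(N_0^{j-s})$ as well. Hence $\|f\|_3\le KN_0^{3-s}\le k^{-1/5}$ for large $k$. □

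## Appendix B: Proof of Lemma 2

Set $\mu_i=0$ for $i\notin I$, and consider the following equations in $(z,\mu_I)$:

$$\Delta(q_j)=0,\qquad w_j\nabla\Delta(q_j)=0\quad(j\le J),\qquad H_I(z)=b_I .$$

The first two groups say that the gradient of $\sum_jw_j\Delta(q_j)$ in $z$ vanishes. The left sides are $C^2$ functions of $(z,\mu_I,\lambda)$ for $\lambda\in C^3$. At a regular point, their Jacobian in $(z,\mu_I)$ is

$$\begin{pmatrix}W&B'\\B&0\end{pmatrix}.$$

This matrix is invertible, because $B$ has full row rank and $W$ is positive definite on $\ker B$. The implicit function theorem gives a $C^2$ solution with bounded derivatives on a small $C^3$ ball about $\lambda^*$.

The resulting $\Delta$ is $C^2$-close to $\Delta^*$. It is therefore uniformly strongly convex on fixed small balls about the $q_j^*$, and bounded away from zero elsewhere. This proves R1 and the quadratic bounds on $\Delta$. The remaining parts of R2–R4 are open conditions. The rest of (a) follows from the smoothness of the solution, continuity and (5).

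For (b), differentiate the equations at $\hat\lambda$ in the direction $f$. The direct change in $\Delta$ is $-\hat\phi\cdot f$. So the derivative $(\dot z,\dot\mu_I)$ solves

$$\hat W\dot z+\hat B'\dot\mu_I=g+X_1f(\hat q),\qquad\hat B\dot z=X_2f(\hat q).$$

Here $X_1$ and $X_2$ are bounded matrices determined by $\hat\lambda$. The vector $g$ has zero weight coordinates, and its price blocks are $\hat w_jDf(\hat q_j)'\hat\phi(\hat q_j)$.

The part of $\dot z$ due to $g$ lies in $\ker\hat B$. Multiplying the first equation by $(\hat e^i)'$ shows that its $i$th coordinate is $\hat e^i\cdot g=\hat\ell_i(f)$. The other part is linear in $f(\hat q)$ and defines $\hat X$. Taylor's theorem gives (b).

For (c), the function $\Delta-\hat\Delta$ has Lipschitz constant $K\|f\|_3$. Its value at $\hat q_j$ is $\Delta(\hat q_j)\le K\|f\|_3^2$. Now use $\operatorname{dist}(p,\hat q)\le K\hat\Delta(p)^{1/2}$. □

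## Appendix C: Proof of Lemma 3

If $d=0$, any measure with $\int\Omega\,d\nu=\gamma$ is a design. Assume that $d\ge1$.

*Step 1: correcting demand levels.* We claim that for $\lambda\in\mathcal M$ near $\lambda^*$ and $h\in\mathcal T_\lambda$, there is $g\in\mathcal T_\lambda$ with

$$g(q)=h(q),\qquad\|g\|_3\le K|h(q)|.\tag{C1}$$

Choose $g^l\in\mathcal T_{\lambda^*}$ whose values at $q^*$ form a basis of the space in R4. By M2, there are curves in $\mathcal M$ of the form $\lambda^*+tg^l+O(t^2)$. Let $\varepsilon:=\|\lambda-\lambda^*\|_3>0$ be small. Apply M3 at $\lambda$ to the point of the curve with $t=\sqrt\varepsilon$, and divide by $t$. This gives $g^l_\lambda\in\mathcal T_\lambda$ with $\|g^l_\lambda-g^l\|_3\le K\sqrt\varepsilon$. For $\lambda=\lambda^*$, take $g^l_\lambda=g^l$.

The vectors $g^l_\lambda(q)$ are uniformly linearly independent, and by R4 they span $\{h(q):h\in\mathcal T_\lambda\}$. This proves (C1).

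*Step 2: a robust form of (4).* Put $\beta:=k^{-1/10}$ and $\varrho:=k^{-1/12}$, so that $\Omega=2\Delta+\beta^2$. For a tuple $\mathbf h=(h^1,\dots,h^d)$, write $\ell(\mathbf h):=\sum_i\ell_i(h^i)$, $\|\mathbf h\|_3:=\max_i\|h^i\|_3$, and

$$\mathcal N(\mathbf h):=\max_p\Big(\sum_i\mathcal I(h^i;p)\big/\Omega(p)\Big)^{1/2}.$$

We show that for large $k$ and all $\mathbf h\in\mathcal T_\lambda^d$,

$$\ell(\mathbf h)\le\gamma\,\mathcal N(\mathbf h)+k^{-1/15}\|\mathbf h\|_3 .\tag{C2}$$

We have $|h^i(q)|\le K\beta\mathcal N(\mathbf h)$. By (C1), $\mathbf h=\tilde{\mathbf h}+\mathbf g$, where both tuples consist of tangents, $\tilde{\mathbf h}$ vanishes at $q$, and $\|\mathbf g\|_3\le K\beta\mathcal N(\mathbf h)$. For $p$ different from all $q_j$, let

$$\mathcal R(p):=\Big(\sum_i\mathcal I(\tilde h^i;p)\big/(2\Delta(p))\Big)^{1/2}.$$

If $\operatorname{dist}(p,q)\ge\varrho$, then $\sqrt{2\Delta(p)}\ge\varrho/K$, and so $\mathcal R(p)\le(1+K\beta/\varrho)\mathcal N(\mathbf h)$.

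If $p=q_j+ty$ with $|y|=1$ and $0<t\le\varrho$, Taylor's theorem gives

$$\mathcal R(p)=\bigg(\frac{\sum_i|\Sigma(q_j)^{-1/2}D\tilde h^i(q_j)y|^2}{y'G_jy}\bigg)^{1/2}+O\big(\varrho\|\tilde{\mathbf h}\|_3\big).$$

The main term does not depend on $t$, so we may compare with $t=\varrho$. It follows that

$$\sup_p\mathcal R(p)\le(1+K\beta/\varrho)\,\mathcal N(\mathbf h)+K\varrho\|\mathbf h\|_3 .$$

By the definition of $\Gamma$ and scaling, $\ell(\tilde{\mathbf h})\le\Gamma(\lambda)\sup_p\mathcal R(p)$. Also $|\ell(\mathbf g)|\le K\beta\mathcal N(\mathbf h)$. For large $k$ we have $K\beta/\varrho=Kk^{-1/60}\le k^{-1/100}$ and $K\varrho\le k^{-1/15}$. This proves (C2).

*Step 3: duality.* View $\ell$ as a linear functional on the diagonal $\{(\mathbf h,\mathbf h):\mathbf h\in\mathcal T_\lambda^d\}$ of the product of the spaces of $C^0$ tuples and $C^3$ tuples. By (C2), it is dominated there by the norm $\gamma\mathcal N(\mathbf h_1)+k^{-1/15}\|\mathbf h_2\|_3$. The Hahn–Banach theorem gives linear functionals $\ell^{(1)}$ on $C^0$ tuples and $\ell^{(2)}$ on $C^3$ tuples such that

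$$\ell=\ell^{(1)}+\ell^{(2)}\ \text{ on }\mathcal T_\lambda^d,\qquad|\ell^{(1)}|\le\gamma\mathcal N,\qquad|\ell^{(2)}|\le k^{-1/15}\|\cdot\|_3 .$$

The norm $\mathcal N(\mathbf h)$ is the sup norm of the continuous vector-valued function $(\Omega^{-1/2}\Sigma^{-1/2}h^i)_{i\le d}$. By the Riesz representation theorem, there are a probability measure $\xi$ and measurable functions $\chi_i:\mathcal P\to\mathbb R^n$ with $\sum_i|\chi_i|^2\le1$ such that

$$\ell^{(1)}(\mathbf h)=\gamma\int\sum_i\Omega^{-1/2}\,\chi_i'\,\Sigma^{-1/2}h^i\,d\xi .$$

Set $d\nu:=\gamma\,d\xi/\Omega$ and $\omega_i:=\Omega^{1/2}\Sigma^{-1/2}\chi_i$. Then (6) holds, and $\ell^{(1)}(\mathbf h)=\sum_i\int\omega_i\cdot h^i\,d\nu$. Taking tuples with a single nonzero entry gives (7). □

## Appendix D: Proofs of the corollaries

*Proof of Corollary 1.* Tangents take arbitrary values at distinct points, so R4 holds. For a feasible tuple, let $M_j$ be the matrix with columns $G_j^{-1/2}Dh^i(q_j)'\phi(q_j)$. The objective of (4) equals $\sum_j\sqrt{w_j}\operatorname{tr}(E_j'M_j)$. By Cauchy–Schwarz and (5), $|M_j'y|\le\sigma_j|y|$ for all $y$. Hence the objective is at most $\sum_j\sigma_j\sqrt{w_j}\|E_j\|_*$.

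Conversely, choose matrices $O_j$ of operator norm at most one with $\operatorname{tr}(E_j'O_j)=\|E_j\|_*$. Let $\chi_j$ be smooth cutoffs with values in $[0,1]$ that equal one near $q_j$, and put

$$h^i(p):=(1-\varepsilon)\sum_{j:\,\sigma_j>0}\chi_j(p)\,\big[O_j'G_j^{1/2}(p-q_j)\big]_i\,\frac{\Sigma(q_j)\phi(q_j)}{\sigma_j}.$$

On the support of $\chi_j$, the total information is at most $(1-\varepsilon)^2(1+o(1))(p-q_j)'G_j(p-q_j)$ as the support shrinks. So the tuple is feasible when the supports are small. It has $M_j=(1-\varepsilon)\sigma_jO_j$, and letting $\varepsilon\downarrow0$ proves the formula. The formula is continuous in $\lambda$, so $\bar\Gamma=\Gamma$.

The matrix obtained by stacking the $E_j$ has orthonormal columns. If $J=1$, this gives $\|E_1\|_*=d$. If $J=|I|$, then $d=nJ$ and the stacked matrix is orthogonal, so $\|E_j\|_*=n$. □

*Proof of Corollary 2.* By (5), feasible tuples have the form $h^i=c_ih$. The constraint reads $|c|^2\mathcal I(h;p)\le2\Delta(p)$ for all $p$. Maximizing $\sum_ic_i\ell_i(h)$ over this ball gives the formula. □

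*Proof of Corollary 3.* Gradient fields take arbitrary values at distinct points, so R4 holds. Inequality (5), with $\Theta_i=Dh^i(q_j)$, shows that $\Gamma$ is at most the stated value.

Conversely, take feasible matrices $\Theta_i$ for the index $j$, and write $y=p-q_j$. Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Put $\chi(y):=\chi_0(\varepsilon_1\log(|y|/\varrho))$, with $\chi(0)=1$. Then $\chi$ is smooth, is supported in $|y|\le\varrho$, and satisfies $|y||\nabla\chi|\le K\varepsilon_1$. The fields

$$h^i:=(1-\varepsilon)\nabla\big[\tfrac12\chi(y)\,y'\Theta_iy\big]=(1-\varepsilon)\big(\chi(y)\Theta_iy+O(\varepsilon_1|y|)\big)$$

have symmetric Jacobians, with $Dh^i(q_j)=(1-\varepsilon)\Theta_i$. They satisfy the constraint of (4) when $\varepsilon_1$ and $\varrho$ are small. The supports for different $j$ are disjoint, so we may add the fields over $j$ and let $\varepsilon\downarrow0$.

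Finally, the feasible matrices are locally bounded, and the constraints and objective are continuous in $\lambda$. The value is therefore upper semicontinuous, so $\bar\Gamma=\Gamma$. □
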